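\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\LATE}{\mathrm{LATE}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tz}{\tilde z}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\title{\textbf{Efficient GMM Is LATE If and Only If\\ the Instruments Are Nested}}
\author{Claude}
\date{Autonomous unpublished manuscript}

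\begin{document}
\maketitle

\begin{abstract}
With several binary instruments, efficient GMM estimates a combination of compliance-type LATEs whose weights depend on the outcome distribution and may be negative. We find all instrument distributions that exclude negative weights. Two-step and iterated GMM are convex averages of LATEs in every population if and only if the instruments are nested. Every other design admits a population in which each individual gains from treatment while the two-step, iterated, and continuously updated estimands are all negative. With independent instruments, arbitrarily little heteroskedasticity suffices. We also show that sign reversal is possible at almost every first stage in almost every non-nested design, and we give the exact condition when covariates are partialled out. The obstruction extends beyond GMM. We derive the efficiency bound, at laws with equal LATEs, over all differentiable estimands that stay within the range of the LATEs. This bound exceeds the efficient-GMM variance at some law exactly when the design is not nested. Under positive regression dependence it is attained by an instrument built from an isotonic regression.
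\end{abstract}

\section{Introduction}

A researcher usually knows how her instruments are distributed before she sees any outcome. She would like to know at that stage whether efficient GMM will estimate an average of treatment effects. Familiar safeguards do not settle the matter. In an example below, two instruments are assigned independently, the first stage is exactly linear, and the monotonicity condition of \citet{IA94} holds. Two-stage least squares (2SLS) weights the three complier groups by $0.14$, $0.77$, and $0.09$. Efficient GMM gives the third group a negative weight, which approaches $-1/3$ as one residual variance grows.

\citet{CK26} study this problem for $L$ binary instruments. They express the GMM estimand through the $L$ instrument-specific Wald estimands and give the sign of each share. They also show that each Wald estimand is a convex average of local average treatment effects (LATEs) under positive regression dependence (PRD). PRD and nonnegative shares are thus jointly sufficient for a causal interpretation. They are not necessary: in the patent application of that paper, two shares are negative and yet every estimated type weight is positive. Moreover, efficient shares depend on the outcome, so the condition must be rechecked for each outcome. Three questions remain. Which designs guarantee that efficient GMM is a LATE? How widespread is the failure in the other designs? Can a different estimator keep both the efficiency and the guarantee?

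Our main result answers the first question (Proposition~\ref{prop:main}). Two-step GMM (TSGMM) and iterated GMM (EGMM) have nonnegative type weights in every population if and only if the instruments can be labeled so that $Z_1\ge\dots\ge Z_L$. Cumulative thresholds of a scalar index have this form. In such designs the guarantee holds whatever the signs of the Wald shares. Every other design, including every other PRD design, admits a population in which $Y(1)>Y(0)$ for everyone and the estimands are negative. The difficulty in the converse is that the weighting matrix cannot be chosen freely. It must be generated by potential outcomes that are independent of the instruments, and every instrument must keep a positive first stage.

On the second question, the failure is generic. For every non-nested support, almost every instrument distribution and almost every distribution of compliance types admit a sign reversal (Proposition~\ref{prop:generic}). Continuously updated GMM (CUE) admits one in every design (Proposition~\ref{prop:cue}). When stratum fixed effects are partialled out, nesting alone no longer protects TSGMM and EGMM: the within-stratum covariance matrices of the instruments must also be proportional (Proposition~\ref{prop:cov}).

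For the third question we consider every differentiable estimand that stays within the range of the LATEs, whether or not it has an IV form. At laws where all LATEs agree, we determine the form of its influence function and a sharp lower bound on its variance (Propositions~\ref{prop:bound} and~\ref{prop:attain}). No such estimand can always match the efficient-GMM variance unless the design is nested. In every PRD design, the bound can be smaller by any factor than the variance of all the Representativeness Targeting (RT) estimators of \citet{CK26} (Corollary~\ref{cor:price}).

One strand of earlier work gives sufficient conditions for convex weights. \citet{IA94} and \citet{HUV06} derive the weights of an IV estimand with a constructed instrument. \citet{Angrist91} relates efficient combinations of Wald estimators to generalized least squares on grouped data. \citet[Appendix D]{CCL20} observe that, under a latent index, the optimal instrument yields a convex average of precision-weighted marginal effects. Nested instruments are saturated, so the sufficiency half of our characterization is a short calculation along those lines. Our contribution is the converse and the results that follow it.

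A second strand documents failures. \citet{MTW21} and \citet{Goff24} study multiple instruments under monotonicity conditions of the kind used here, where 2SLS weights can be negative. \citet{BBMT22} characterize when 2SLS with covariates is weakly causal, and our Definition~\ref{def:late} is a variant of their notion. \citet{Kolesar13} and \citet{Andrews19} show that several overidentified estimands can leave the range of the just-identified ones, and \citet{DY26} give an example in which CUE has the wrong sign. We classify the designs in which efficient weighting can fail.

A third strand concerns efficiency under misspecification. \citet{HI03} and \citet{HL21} supply the distribution theory. \citet{CK26} and \citet{Kang26} derive bounds for a given target or weighting matrix. The idea of choosing the weighted effect that can be estimated most precisely is due to \citet{CHIM06}. Our bound applies that idea without fixing a family of weighted effects in advance.

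Section~\ref{sec:frame} sets out the model. Section~\ref{sec:class} classifies designs, and Section~\ref{sec:bound} derives the efficiency bound. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:concl} concludes. The Appendix contains the proofs.

\section{Framework}\label{sec:frame}

\subsection{Designs and compliance types}

We observe an outcome $Y$, a binary treatment $D$, and instruments $Z\in\{0,1\}^L$ with $L\ge2$. A \emph{design} is a law $\mu$ of $Z$ whose covariance matrix $\Sigma$ is positive definite. Its support is $\cZ$, ordered coordinatewise, and the points of $\cZ$ are \emph{cells}. Put $m=\E Z$ and $\tz=z-m$. For a function $f$ on $\cZ$ we write $\E f$ for $\E f(Z)$. Vector inequalities hold in every coordinate.

A \emph{compliance type} is a nondecreasing map $t:\cZ\to\{0,1\}$, and $\cT$ is the set of all types. An individual has type $T$ and potential outcomes $Y(0),Y(1)$.

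\begin{assumption}[Validity and monotonicity]\label{ass:valid}
The vector $(Y(0),Y(1),T)$ is independent of $Z$, $T\in\cT$, $D=T(Z)$, and $Y=Y(D)$.
\end{assumption}

\begin{assumption}[Relevance and nondegeneracy]\label{ass:rel}
The vector $\gamma=\Cov(Z,D)$ satisfies $\gamma>0$. The potential outcomes have finite variances, and $\Var(Y-bD\mid Z=z)>0$ for all $b\in\R$ and $z\in\cZ$.
\end{assumption}

Let $\cP(\mu)$ be the set of laws with design $\mu$ that satisfy both assumptions. Up to regularity conditions, this is the model of \citet[Assumptions 1--4]{CK26}, with types that agree on the support merged. Let $\theta_t=\Pr(T=t)$ and, when $\theta_t>0$, let $\LATE_t=\E[Y(1)-Y(0)\mid T=t]$. The propensity score is $p=\sum_t\theta_t t$. With $c_t=\Cov(Z,t(Z))$ and $\delta=\Cov(Z,Y)$, Assumption~\ref{ass:valid} gives
\[
\gamma=\sum_t\theta_tc_t,\qquad \delta=\sum_t\theta_tc_t\,\LATE_t .
\]

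\begin{definition}\label{def:late}
An estimand $\beta$, meaning a functional of the law of $(Y,D,Z)$, \emph{is LATE} in design $\mu$ if
\[
\min_{t:\theta_t>0}\LATE_t\le\beta(P)\le\max_{t:\theta_t>0}\LATE_t\qquad\text{for every }P\in\cP(\mu).
\]
It \emph{reverses sign} at $P$ if $Y(1)>Y(0)$ almost surely and $\beta(P)<0$.
\end{definition}

\begin{definition}
A design is \emph{nested} if $\cZ$ is totally ordered. Equivalently, $Z_1\ge\dots\ge Z_L$ almost surely after relabeling.
\end{definition}

A design satisfies PRD if, for each $\ell$, the law of $Z_{-\ell}$ given $Z_\ell=1$ stochastically dominates its law given $Z_\ell=0$. Nested designs and independent instruments both satisfy it. We use PRD only through its consequence that $c_t\ge0$ for every type \citep[Proposition 3]{CK26}.

\subsection{Moment conditions and efficient weighting}

The population moment vector is $\delta-b\gamma$. At an anchor $b$, define the \emph{variance profile}
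\[
s_b(z)=\E\bigl[(Y-bD-\E[Y-bD])^2\mid Z=z\bigr].
\]
For any positive function $s$ on $\cZ$, let $\Omega[s]=\sum_z\mu_zs(z)\tz\tz'$. The efficient weighting matrix at anchor $b$ is $\Omega[s_b]^{-1}$. GMM with weighting matrix $\Omega[s]^{-1}$ has estimand
\begin{equation}\label{eq:psi}
\beta[s]=\frac{\gamma'\Omega[s]^{-1}\delta}{\gamma'\Omega[s]^{-1}\gamma}=\sum_t\psi_t[s]\,\LATE_t,
\qquad
\psi_t[s]=\frac{\theta_t\,c_t'\Omega[s]^{-1}\gamma}{\gamma'\Omega[s]^{-1}\gamma}.
\end{equation}
The type weights $\psi_t[s]$ sum to one and do not change when $s$ is rescaled.

The estimands are those of \citet{CK26}. The 2SLS estimand is $\beta[1]$. TSGMM is $\beta[s_b]$ at the first-step anchor $b=\beta^I=\gamma'\delta/\gamma'\gamma$. EGMM is a solution of $b=\beta[s_b]$. CUE is a minimizer of $(\delta-b\gamma)'\Omega[s_b]^{-1}(\delta-b\gamma)$ over a compact interval $\cB$, which we take to contain zero in its interior. Our results hold for every selection of the solution and of the minimizer.

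\section{The designs in which efficient GMM is LATE}\label{sec:class}

\subsection{From negative weights to sign reversal}

Efficient GMM need not be a convex combination of the $L$ Wald estimands $\delta_\ell/\gamma_\ell$. It is always a convex combination of a different finite family. For a set $A$ of $L-1$ cells, define $v_A\in\R^L$ by $v_A'u=\det[u,(\tz)_{z\in A}]$. The instrument $v_A'\tz$ vanishes on $A$.

\begin{lemma}[Convex decomposition]\label{lem:cb}
For every positive $s$, $\beta[s]$ is a convex combination of the IV estimands $v_A'\delta/v_A'\gamma$, taken over the sets $A$ with $v_A'\gamma\ne0$. The weights are proportional to $(v_A'\gamma)^2\prod_{z\in A}\mu_zs(z)$.
\end{lemma}

\noindent This is the GMM form of a classical identity for weighted least squares \citep[see][]{BT90}. It confines $\beta[s]$ to a compact interval that does not depend on $s$. In particular, an EGMM solution always exists.

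The model restricts the heteroskedasticity that can occur. If $Y(d)$ has variance $\sigma^2_{td}>0$ within type $t$, the within-type part of the variance profile is
\begin{equation}\label{eq:profile}
s=\sum_t\theta_t\bigl\{\sigma_{t1}^2\,t+\sigma_{t0}^2\,(1-t)\bigr\}.
\end{equation}
When $\theta>0$, the set $\cS$ of such functions does not depend on $\theta$. It is in general smaller than the set of positive functions. In a nested design, for example, no value of $s\in\cS$ exceeds the sum of its values at the two extreme cells. Our counterexamples must therefore be found inside $\cS$.

\begin{lemma}[Realization]\label{lem:real}
Fix type shares $\theta$ with $\gamma>0$, a function $s$ of the form~\eqref{eq:profile}, and numbers $\tau_t>0$. There are laws $P_M\in\cP(\mu)$ with shares $\theta$, $\LATE_t=\tau_t$, and $Y(1)>Y(0)$ almost surely, such that as $M\to\infty$:
\begin{enumerate}[label=(\alph*)]
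\item $s_b/M\to s$, uniformly for $b$ in compact sets;
\item the EGMM solution is eventually unique and attracting;
\item TSGMM and EGMM converge to $\sum_t\psi_t[s]\tau_t$, and CUE converges to the nearest point of $\cB$.
\end{enumerate}
Consequently, if some $\psi_t[s]$ is negative, all three estimands reverse sign at a common law with shares $\theta$.
\end{lemma}

\subsection{The characterization}

A nested design has exactly $L+1$ cells $z^0<\dots<z^L$: a chain in $\{0,1\}^L$ has no more, and nonsingularity of $\Sigma$ requires no fewer. Its nonconstant types are $t_k=\ind\{z\ge z^k\}$ for $k=1,\dots,L$. These are the coordinate functions in some order.

\begin{proposition}[Efficient GMM is LATE exactly in nested designs]\label{prop:main}
For any design $\mu$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The design is nested.
\item $\psi_t[s_b]\ge0$ for every $P\in\cP(\mu)$, every anchor $b$, and every type $t$.
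\item TSGMM is LATE.
\item EGMM is LATE.
\end{enumerate}
If the design is nested, then for every positive $s$, with $p_i=p(z^i)$ and $\nu_i=\mu_{z^i}/s(z^i)$,
\begin{equation}\label{eq:nested}
\psi_{t_k}[s]=\frac{\theta_{t_k}\sum_{i<k\le j}\nu_i\nu_j(p_j-p_i)}{\sum_{i<j}\nu_i\nu_j(p_j-p_i)^2}.
\end{equation}
If it is not nested, then TSGMM, EGMM, and CUE all reverse sign at some $P\in\cP(\mu)$. If $\Cov(Z_j,Z_k)\le0$ for some $j\ne k$, then for any $\eta>0$ this $P$ can be chosen with $\max_zs_b(z)/\min_zs_b(z)<1+\eta$ at each of the three anchors.
\end{proposition}

\noindent Under PRD, every Wald estimand is positive at the law that produces the reversal. With independent instruments so is 2SLS. Mild heteroskedasticity then produces only a small negative weight, so the reversal in the last statement requires very unequal effects.

The construction is simplest when no two instruments are negatively correlated. Take two instruments that are not nested, and let nearly all compliers respond to $Z_1$ alone. For a suitable $r>0$, the profile $s=\tz_1/(\tz_1-r\tz_2)$ belongs to $\cS$ and makes $\tz_1-r\tz_2$ the efficient instrument. This instrument is negatively correlated with $Z_2$, so those who respond to $Z_2$ alone receive negative weight. Suitable values of $r$ exist precisely because the pair is not nested.

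\subsection{Generic failure outside nested designs}

Proposition~\ref{prop:main} chooses the first stage together with the outcomes. The next result takes the first stage as given.

\begin{proposition}[Generic sign reversal]\label{prop:generic}
Let $\cZ\subseteq\{0,1\}^L$ affinely span $\R^L$ and not be totally ordered. For Lebesgue-almost every design with support $\cZ$, there is a hyperplane in $\R^L$ with the following property. Whenever $\theta>0$, $\gamma>0$, and $\gamma$ lies off the hyperplane, TSGMM, EGMM, and CUE all reverse sign at some $P\in\cP(\mu)$ with shares $\theta$.

If $\cZ=\{0,1\}^L$, the reversal exists for every design and every $\theta>0$ with $\gamma>0$, provided $\E[D\mid Z_\ell=1]$ is not the same for all $\ell$.
\end{proposition}

\noindent The vectors $c_t$ span $\R^L$, so the excluded type shares form a null set. Outside nested designs, therefore, a diagnostic based on the law of $(D,Z)$ can almost never certify efficient GMM.

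\subsection{Continuous updating}

Nesting does not protect CUE.

\begin{proposition}[CUE is LATE in no design]\label{prop:cue}
In every design, CUE reverses sign at some $P\in\cP(\mu)$.
\end{proposition}

\noindent The mechanism is the one that \citet{Kolesar13} identified for LIML and that \citet{DY26} use in their example. The proposition adds only that it operates in every design.

\subsection{Covariates}

Let $X$ take finitely many values $x$, with probabilities $\pi_x>0$. Stratum $x$ has design $\mu^x$ with covariance matrix $\Sigma_x$, and the conditional law in that stratum may be any member of $\cP(\mu^x)$. Instruments and residuals are demeaned within strata, and the $L$ moments are pooled. Thus $\gamma$, $\delta$, and $\Omega$ are the $\pi$-averages of their conditional versions. Types are pairs $(x,t)$, and Definition~\ref{def:late} refers to their LATEs.

\begin{proposition}[Characterization with fixed effects]\label{prop:cov}
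TSGMM is LATE if and only if every $\mu^x$ is nested and the matrices $\Sigma_x$ are proportional to one another. The same holds for EGMM. If the condition fails, both reverse sign at some law.
\end{proposition}

\noindent Suppose that the thresholds have the same order in every stratum, so that $[\Sigma_x]_{jk}=(1-m^x_j)m^x_k$ for $j\le k$. If the matrices are proportional, then so are the vectors $m^x$, and so are the vectors $1-m^x$. Since $m^x_1\ne m^x_2$, all the $m^x$ must be equal. In this case the condition says that $Z$ is independent of $X$.

\section{Efficiency subject to a LATE guarantee}\label{sec:bound}

\subsection{The bound}

Call $P_0\in\cP(\mu)$ \emph{homogeneous} if all its LATEs equal one number $\beta_0$. Individual effects may still vary within types. At such a law the residual $U=Y-\beta_0D-\E[Y-\beta_0D]$ satisfies $\E[U\mid Z]=0$. With $s^*(z)=\E[U^2\mid Z=z]$, efficient GMM has the asymptotic variance of \citet{Hansen82},
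\[
V^{\mathrm{GMM}}=(\gamma'\Omega[s^*]^{-1}\gamma)^{-1}.
\]
Call $P_0$ \emph{rich} if $\theta>0$ and $(Y(0),Y(1))$ has an everywhere positive density on $\R^2$ within each type.

A square-integrable, mean-zero function $\phi(Y,D,Z)$ is an \emph{influence function} of $\beta$ at $P_0$ if
\begin{equation}\label{eq:if}
\frac{d}{d\epsilon}\beta(P_\epsilon)\Big|_{\epsilon=0}=\E[\phi a],\qquad dP_\epsilon=(1+\epsilon a)\,dP_0,
\end{equation}
for every bounded mean-zero function $a$ of $(T,Y(0),Y(1))$. These paths remain in $\cP(\mu)$ for small $\epsilon$ and have observed score $\E[a\mid Y,D,Z]$. Every gradient of a pathwise differentiable estimand therefore satisfies~\eqref{eq:if}, including its efficient influence function \citep[Chapter 25]{vdV98}.

The instruments that weight every type nonnegatively form the cone
\[
\cC=\{h:\cZ\to\R\ :\ \E h=0\text{ and }\E[ht]\ge0\text{ for all }t\in\cT\}.
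\]
For positive $s$, define
\begin{equation}\label{eq:iso}
I[s]=\min\Bigl\{\E\bigl[(p-f)^2/s\bigr]\ :\ f\text{ nonincreasing on }\cZ\Bigr\}.
\end{equation}
This is a weighted isotonic regression on a finite partial order \citep{RWD88}. Let $f_s$ be the minimizer and put $h_s=(p-f_s)/s$.

\begin{proposition}[Bound over all LATE estimands]\label{prop:bound}
Let $\beta$ be LATE in design $\mu$, with influence function $\phi$ at a rich homogeneous law. Then $\phi=h(Z)U+k(Z)$ for some function $k$ and some $h\in\cC$ with $\E[hp]=1$. Consequently
\[
\Var\phi\ \ge\ V^*:=1/I[s^*].
\]
\end{proposition}

\noindent If $I[s^*]=0$, the conclusion means that no such $\phi$ exists. Restricting $f$ to constants in~\eqref{eq:iso} gives the information bound of \citet{Chamberlain87} for the restriction $\E[U\mid Z]=0$. The LATE guarantee thus has the same cost as replacing the unknown intercept by an unknown monotone function of the instruments.

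\subsection{Isotonic IV and attainment}

\begin{definition}
The \emph{isotonic IV} estimand is $\E[h_s(Z)Y]/\E[h_s(Z)D]$ with $s=s_{\beta^I}$. Its estimator $\hat\beta$ is the same functional of the empirical distribution of an i.i.d.\ sample of size $n$.
\end{definition}

\begin{proposition}[Attainment]\label{prop:attain}
Suppose that the design satisfies PRD.
\begin{enumerate}[label=(\alph*)]
\item At every $P\in\cP(\mu)$, the isotonic IV estimand is a convex combination of the LATEs of nonconstant types, and $\hat\beta$ is consistent for it.
\item At every homogeneous law, the estimand has an influence function with variance $V^*$, and $\sqrt n(\hat\beta-\beta_0)\Rightarrow N(0,V^*)$.
\item In a nested design, the estimand equals TSGMM, and $V^*=V^{\mathrm{GMM}}$ at every homogeneous law.
\end{enumerate}
\end{proposition}

An RT estimator averages the $L$ sample Wald ratios with weights in the simplex that converge in probability to constants. The next result compares the bound with efficient GMM and with RT.

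\begin{corollary}[The cost of the guarantee]\label{cor:price}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item A design is nested if and only if some LATE estimand has, at every rich homogeneous law, an influence function with variance at most $V^{\mathrm{GMM}}$.
\item In every PRD design and for every $K<\infty$, there is a rich homogeneous law at which every RT estimator has asymptotic variance greater than $KV^*$.
\end{enumerate}
\end{corollary}

\noindent Part (a) rules out any regular modification of GMM that would keep its efficiency and restore the guarantee in a non-nested design. Part (b) is compatible with the efficiency of RT for its own target \citep[Proposition 14]{CK26}. The RT and isotonic estimands agree at homogeneous laws but differ nearby, and the second can be much easier to estimate.

\section{Examples}\label{sec:ex}

\subsection{Two independent encouragements}

Let $Z_1$ and $Z_2$ be independent with means $1/3$ and $2/3$. Give the types $\max(z_1,z_2)$, $z_2$, and $z_1z_2$ shares $0.1$, $0.4$, and $0.1$, and give each constant type share $0.2$. These types are ordered, so a latent index exists. The first stage $p=0.2+0.1z_1+0.5z_2$ is linear.

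Let all within-type variances equal one, except that the first type has $\Var Y(0)=91$. Then~\eqref{eq:profile} gives $s=10$ at the cell $(0,0)$ and $s=1$ elsewhere. We have
\[
c_t=\tfrac2{27}\tbinom12,\ \tfrac2{27}\tbinom03,\ \tfrac2{27}\tbinom21,\qquad
\gamma=\tfrac1{45}\tbinom15,\qquad
\Omega[s]=\tfrac29\begin{pmatrix}2&2\\2&5\end{pmatrix}.
\]
The isotonic fit $f_s$ is the $(\mu/s)$-weighted mean of $p$ within each level of $z_1$. The table gives the type weights at this profile, and the asymptotic variances when all potential outcomes have mean zero.

\begin{center}
\begin{tabular}{lcc}
\hline
Estimator & Type weights & Variance\\
\hline
Efficient GMM & $(11,\,96,\,-2)/105$ & $540/7\approx77$\\
Most precise RT ($Z_2$ alone) & $(2,\,12,\,1)/15$ & $90$\\
Isotonic IV & $(2,\,36,\,7)/45$ & $42$\\
\hline
\end{tabular}
\end{center}

The 2SLS weights are $(11,60,7)/78$. As $s(0,0)\to\infty$, the efficient weights tend to $(0,4/3,-1/3)$. By Lemma~\ref{lem:real}, a latent index therefore does not prevent sign reversal. Isotonic IV is the most precise estimator here because it can use the interaction of the two instruments.

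\subsection{A leniency ladder}

Take a nested design with $\theta>0$ in which $t_1$ has a strictly smaller LATE than the other complier types. All entries of $\Sigma$ are positive, so every threshold Wald estimand puts positive weight on every complier type and exceeds $\LATE_{t_1}$. Now let $s=1+Kt_2$. By~\eqref{eq:nested}, $\psi_{t_1}[s]\to1$ as $K\to\infty$. Lemma~\ref{lem:real} then gives laws at which TSGMM and EGMM lie below every Wald estimand while all complier weights are positive.

This is the pattern that \citet{CK26} report for patent examiners. In a nested design, an estimand outside the Wald range is thus no evidence of negative type weights. Their application also involves fixed effects and a clustered weighting matrix, so Proposition~\ref{prop:main} does not apply to it directly.

\section{Conclusion}\label{sec:concl}

Whether efficient GMM is guaranteed to be a LATE can be read from the support of the instruments. If the support is totally ordered, TSGMM and EGMM are convex averages for every outcome. If it is not, they can have the wrong sign, and no differentiable LATE estimand always matches their precision. Under PRD, isotonic IV attains the smallest variance compatible with the guarantee at rich homogeneous laws.

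We have not classified designs for clustered weighting matrices or for the smaller model with a latent index. We do not know whether the null set of designs in Proposition~\ref{prop:generic} can be removed. Inference for isotonic IV at heterogeneous laws, where the active constraints in~\eqref{eq:iso} may change, is also left open.

\appendix
\numberwithin{lemma}{section}
\numberwithin{equation}{section}
\begin{center}{\Large\textbf{Appendix}}\end{center}

\section{Auxiliary results}

Let $\cH=\{z\mapsto v'\tz:v\in\R^L\}$ be the space of mean-zero affine functions on $\cZ$. We use three elementary facts.

\begin{enumerate}[label=(F\arabic*)]
\item \emph{The types span $\R^{\cZ}$, as do their complements, and $\cS$ is open.} The types $\ind\{\cdot\ge z\}$ form a triangular system, and so do the complements $\ind\{\cdot\le z\}$. Hence $\cS$ is the image of an open orthant under a linear surjection. Note also that $\cS$ contains the positive constants and is closed under adding nonnegative multiples of $t$ and $1-t$.

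\item \emph{Some $w>0$ satisfies $\Sigma w>0$.} A minimizer of $w'\Sigma w$ on the simplex has $(\Sigma w)_\ell\ge w'\Sigma w>0$ for all $\ell$. Perturb it into the interior.

\item \emph{If $q$ is strictly increasing on $\cZ$, then $p=c+\lambda q$ for some $\theta>0$, $c\in\R$, and $\lambda>0$.} Choose $c$ and $\lambda$ so that $c+\lambda q$ takes values in $(0,1)$. Let $\bar t$ be the average of all types. For small $\epsilon>0$, the function $f=(c+\lambda q-\epsilon\bar t)/(1-\epsilon)$ is nondecreasing with values in $[0,1]$. Thus $f=\int_0^1\ind\{f>u\}\,du$ is a mixture of types, and $(1-\epsilon)f+\epsilon\bar t$ is a mixture with positive shares.
\end{enumerate}

In a non-nested design two cells are incomparable. We then label the instruments so that $(Z_1,Z_2)$ takes each of the values $(1,0)$ and $(0,1)$ with positive probability, and we say that $Z_1$ and $Z_2$ \emph{cross}. Two instruments that do not cross have positive covariance.

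\begin{lemma}\label{lem:key}
In a non-nested design there are $\theta>0$ with $\gamma>0$, a profile $s\in\cS$, a constant $c$, and $g\in\cH$ such that
\[
p-c=sg\qquad\text{and}\qquad\E[g\,z_\ell]<0\quad\text{for some }\ell .
\]
If some pair of instruments has nonpositive covariance, $s$ can be taken arbitrarily close to $1$.
\end{lemma}

\begin{proof}
By (F3), it suffices to find $s\in\cS$ and $g\in\cH$ such that $q=sg$ is strictly increasing, $\Cov(Z,q)>0$, and $\E[gz_\ell]<0$. We then replace $g$ by $\lambda g$.

\emph{Case 1: all entries of $\Sigma$ are nonnegative.} Take a crossing pair $Z_1,Z_2$, choosing an uncorrelated pair if there is one. Crossing gives $\E[Z_1Z_2]<\min(m_1,m_2)$. Hence $\Sigma_{12}<m_1(1-m_2)$ and $\Sigma_{12}<m_2(1-m_1)$. Since $\Sigma_{22}=m_2(1-m_2)$, we can choose $r$ with
\[
0\le\frac{\Sigma_{12}}{\Sigma_{22}}<r<\min\Bigl\{\frac{m_1}{m_2},\frac{1-m_1}{1-m_2}\Bigr\}.
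\]
Put $g=\tz_1-r\tz_2$. The lower bound on $r$ gives $\E[gz_2]<0$. The upper bound gives $g>0$ where $z_1=1$ and $g<0$ where $z_1=0$. Consider
\[
s^0=\frac{\tz_1}{g}=z_1\,\frac{1-m_1}{1-m_1-r\tz_2}+(1-z_1)\,\frac{m_1}{m_1+r\tz_2}.
\]
Both fractions are positive for $z_2\in\{0,1\}$. The first increases in $z_2$ and the second decreases. Hence $s^0$ is a positive constant plus a nonnegative combination of $z_1$, $z_1z_2$, $1-z_1$, and $(1-z_1)(1-z_2)$. It follows that $s^0\in\cS$.

With $w$ from (F2), put $q=\tz_1+\epsilon w'\tz$ and $s=q/g$. For $\epsilon>0$, $q$ is strictly increasing and $\Cov(Z,q)=\Sigma e_1+\epsilon\Sigma w>0$, where $e_1$ is the first unit vector. For small $\epsilon$, $s\in\cS$ by (F1). If $\Sigma_{12}=0$, then $s\to1$ as $r,\epsilon\downarrow0$.

\emph{Case 2: some entry is negative, say $\Sigma_{12}<0$.} The open set $\{v>0:(\Sigma v)_2<0\}$ contains points near $e_1$. For $j\ne k$, let $N_{jk}=\{v:(\Sigma v)_j=(\Sigma v)_k=0\}$, a subspace of codimension two. Choose $v^-$ in the open set and outside the finitely many hyperplanes $N_{jk}+\R w$. The segment from $w$ to $v^-$ then misses every $N_{jk}$. Let $v^0$ be its first point at which a coordinate of $\Sigma v$ vanishes. Then $v^0>0$, exactly one coordinate $(\Sigma v^0)_\ell$ is zero, and the others are positive.

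The function $g^0=(v^0)'\tz$ is strictly increasing and not identically zero. Since $\tz_\ell$ never vanishes, we can fix $K$ with $K\,\E[\tz_\ell^2\ind\{g^0\ne0\}]>\Sigma_{\ell\ell}$. Put
\[
g=g^0-\epsilon\tz_\ell,\qquad q=g+\epsilon K\tz_\ell\ind\{g^0\ne0\}.
\]
For $\epsilon>0$ we have $\E[gz_\ell]=-\epsilon\Sigma_{\ell\ell}<0$ and $\Cov(Z_\ell,q)>0$. For small $\epsilon$, $q$ is strictly increasing and its other covariances with $Z$ remain positive. Define $s=1$ where $g^0=0$ and $s=q/g$ elsewhere. Then $q=sg$ everywhere, and $s\to1$ as $\epsilon\downarrow0$. Hence $s\in\cS$ for small $\epsilon$.
\end{proof}

Call $A\subseteq\cZ$ \emph{admissible} if it is the union of an upper set and a lower set, either possibly empty. Let $\cH_A$ consist of the functions in $\cH$ that vanish on $A$. Two types $t,u$ are \emph{opposed on $A$} if the linear forms $h\mapsto\E[ht]$ and $h\mapsto\E[hu]$ on $\cH_A$ are nonzero and are negative multiples of each other.

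\begin{lemma}\label{lem:opposed}
Suppose that two types are opposed on an admissible set $A$. Then there is a vector $v\ne0$, with $v'\tz\in\cH_A$, that has the following property. Whenever $\theta>0$ and $v'\gamma\ne0$, some $s\in\cS$ gives one of the two types a negative weight.
\end{lemma}

\begin{proof}
Write $A=A^+\cup A^-$ with $A^+$ an upper set and $A^-$ a lower set. The profile $s=1+K(\ind_{A^+}+\ind_{A^-})$ lies in $\cS$ for $K\ge0$. We have $\Omega[s]=\Sigma+KG$, where $G$ is positive semidefinite and $\ker G=\{y\in\R^L:y'\tz\in\cH_A\}$. Diagonalizing $\Sigma$ and $G$ simultaneously shows that
\begin{equation}\label{eq:limit}
(\Sigma+KG)^{-1}\to R=N(N'\Sigma N)^{-1}N'\qquad(K\to\infty),
\end{equation}
where the columns of $N$ form a basis of $\ker G$. Opposition means that $N'c_u=-\kappa N'c_t\ne0$ for some $\kappa>0$. Put $v=Rc_t\ne0$. Then $c_t'\Omega[s]^{-1}\gamma\to v'\gamma$ and $c_u'\Omega[s]^{-1}\gamma\to-\kappa v'\gamma$. One of these limits is negative.
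\end{proof}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:cb}}

Write $\Omega=\Omega[s]$ and $w_A=\prod_{z\in A}\mu_zs(z)$. Apply the Cauchy--Binet formula to the matrix with columns $u$ and $\sqrt{\mu_zs(z)}\,\tz$, $z\in\cZ$. This gives
\[
\det(\Omega+uu')=\det\Omega+\sum_Aw_A(v_A'u)^2 .
\]
The left side also equals $(1+u'\Omega^{-1}u)\det\Omega$. Hence $(\det\Omega)\,\Omega^{-1}=\sum_Aw_Av_Av_A'$. Substitute this in~\eqref{eq:psi}. The terms with $v_A'\gamma=0$ vanish from both the numerator and the denominator. \qed

\subsection{Proof of Lemma~\ref{lem:real}}

Given $T=t$, let $Y(1)$ and $-Y(0)$ be independent lognormal variables, each with mean $\tau_t/2$, and with variances $M\sigma^2_{t1}$ and $M\sigma^2_{t0}$. Then $Y(1)>0>Y(0)$, $\LATE_t=\tau_t$, and Assumption~\ref{ass:rel} holds. The quantities $\gamma$, $\delta$, and $\beta^I$ do not depend on $M$.

Conditioning on the type gives $s_b=Ms+r_b$, where
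\[
r_b(z)=\sum_t\theta_t\bigl(\E[Y-bD\mid T=t,Z=z]-\E[Y-bD]\bigr)^2
\]
is a nonnegative quadratic in $b$ that does not depend on $M$. This proves (a).

Let $\beta_*=\sum_t\psi_t[s]\tau_t$ and $F_M(b)=\beta[s_b]=\beta[s+r_b/M]$. The map $\beta[\cdot]$ is smooth on positive profiles. Hence $F_M\to\beta_*$ and $F_M'\to0$ uniformly on compact sets. In particular, TSGMM converges to $\beta_*$. By Lemma~\ref{lem:cb}, $F_M$ maps $\R$ into a compact interval that does not depend on $M$. For large $M$ it is a contraction of that interval. Its fixed point is then unique and attracting, and converges to $\beta_*$.

The CUE criterion, multiplied by $M$, converges uniformly on $\cB$ to $(\delta-b\gamma)'\Omega[s]^{-1}(\delta-b\gamma)$. This is a strictly convex quadratic with its minimum at $\beta_*$. Every minimizer therefore converges to the point of $\cB$ nearest to $\beta_*$.

Finally, suppose that $\psi_u[s]<0$. Take $\tau_u=1$ and the other $\tau_t$ small. Then $\beta_*<0$, and the nearest point of $\cB$ is also negative. \qed

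\subsection{Proof of Proposition~\ref{prop:main}}

Suppose that the design is nested. Since $|\cZ|=L+1$, the space $\cH$ contains every mean-zero function. Put $\bar p=\sum_i\nu_ip_i/\sum_i\nu_i$ and $h=(p-\bar p)/s$. Then $\E h=0$, so $h=v'\tz$ for some $v$. Moreover $\Omega[s]v=\E[sh\tz]=\gamma$. For every type $t$ it follows that
\begin{equation}\label{eq:pair}
c_t'\Omega[s]^{-1}\gamma=\E[ht]=\sum_i\nu_i(p_i-\bar p)\,t(z^i)
=\frac{\sum_{i<j}\nu_i\nu_j(p_j-p_i)\{t(z^j)-t(z^i)\}}{\sum_i\nu_i}.
\end{equation}
This is nonnegative because $p$ and $t$ are nondecreasing. Multiplying by $\theta_t$ and normalizing gives~\eqref{eq:nested}. Thus (i) implies (ii). By~\eqref{eq:psi}, (ii) implies (iii) and (iv).

Suppose that the design is not nested. Take $\theta$, $s$, $c$, $\ell$, and $g=v'\tz$ from Lemma~\ref{lem:key}. Then $\Omega[s]v=\E[(p-c)\tz]=\gamma$. For the type $t(z)=z_\ell$,
\[
c_t'\Omega[s]^{-1}\gamma=\E[gz_\ell]<0 .
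\]
By Lemma~\ref{lem:real}, all three estimands reverse sign at a common law. So (iii) and (iv) both fail, which completes the equivalence. The last statement follows from the last statement of Lemma~\ref{lem:key} and from Lemma~\ref{lem:real}(a), because the three anchors remain bounded as $M\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:generic}}

By Lemmas~\ref{lem:opposed} and~\ref{lem:real}, it suffices to find, for almost every $\mu$, two types that are opposed on an admissible set.

Let $Z_1$ and $Z_2$ cross, and let $B_{ij}=\{z\in\cZ:z_1=i,\ z_2=j\}$. List $B_{11}$ as $\zeta_1,\dots,\zeta_J$, with $J\ge0$, so that smaller cells precede larger ones. For $0\le i\le J$, the set
\[
A_i=B_{00}\cup\{\zeta_{i+1},\dots,\zeta_J\}
\]
is admissible. Let $V_i$ be the space of affine functions on $\cZ$ that vanish on $A_i$. These spaces do not depend on $\mu$, and $\cH_{A_i}=\{h\in V_i:\E h=0\}$. Since $V_{i-1}=\{h\in V_i:h(\zeta_i)=0\}$, the dimension grows by at most one at each step. The function $e=z_1-z_2$ lies in $V_0$, and $z_1,z_2\in V_J$. The following three cases are therefore exhaustive.

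\emph{Case 1: $\dim V_J=2$.} Then $\cH_{A_J}$ is spanned by $h=z_1/m_1-z_2/m_2$. Crossing gives
\[
\E[hz_1]=1-\E[Z_1Z_2]/m_2>0,\qquad\E[hz_2]=\E[Z_1Z_2]/m_1-1<0 .
\]
So the types $z_1$ and $z_2$ are opposed on $A_J$, for every $\mu$.

\emph{Case 2: $\dim V_0\ge2$.} Off $A_0$ we have $z_1+z_2=1$. Hence $\E[hz_1]=-\E[hz_2]$ on $\cH_{A_0}$, and it remains to show that this form is nonzero. Fix $k\in V_0$ that is not a multiple of $e$. The function $h=(\E e)k-(\E k)e$ lies in $\cH_{A_0}$, and
\[
\E[hz_1]=-\sum_{z\in B_{10}}\sum_{y\in B_{01}}\mu_z\mu_y\{k(z)+k(y)\}.
\]
Some coefficient $k(z)+k(y)$ is nonzero, because $k$ is not a multiple of $e$. This homogeneous polynomial in $\mu$ therefore vanishes only on a null subset of the simplex.

\emph{Case 3: $\dim V_0=1$ and $\dim V_J\ge3$.} Let $i<j$ be the first indices at which the dimension equals two and three. Choose a minimal cell $z'$ of $B_{10}$ and a minimal cell $z''$ of $B_{01}$. The set $B_{00}\cup\{z'\}$ is a lower set, so the indicator $t'$ of its complement is a type. Define $t''$ likewise. For $h\in\cH_{A_J}$,
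\begin{equation}\label{eq:eval}
\E[ht']=-\mu_{z'}h(z'),\qquad\E[ht'']=-\mu_{z''}h(z'').
\end{equation}

Suppose first that $h(z')=-h(z'')$ for all $h\in V_i$. Since $e(z')=1$, the space $\{h\in V_i:h(z')=0\}$ is spanned by one function $k\ne0$. For almost every $\mu$ we have $\E k\ne0$. Then $\cH_{A_i}$ is one-dimensional and its generator does not vanish at $z'$. By~\eqref{eq:eval}, $t'$ and $t''$ are opposed on $A_i$.

Otherwise, $h\mapsto(h(z'),h(z''))$ is a bijection from $V_i=V_{j-1}$ onto $\R^2$, because $e$ maps to $(1,-1)$. Hence
\[
(y_1,y_2,y_3)=\bigl(-h(z'),\,-h(z''),\,h(\zeta_j)\bigr)
\]
are coordinates on $V_j$. Let $k_1,k_2,k_3$ be the corresponding basis. For almost every $\mu$, all three means $\E k_r$ are nonzero. The space $\cH_{A_j}$ is the plane $\sum_ry_r\E k_r=0$.

On this plane each $y_r$ is a positive multiple of $\E[ht]$ for a type $t$. For $y_1$ and $y_2$ this is~\eqref{eq:eval}. For $y_3$, take the indicator of $\{\zeta_j,\dots,\zeta_J\}$. Two of the three means have the same sign. Add to $A_j$ the cell that belongs to the remaining coordinate. The resulting set $A$ is admissible, and $\cH_A$ is the line in the plane on which that coordinate vanishes. Along this line the other two coordinates are nonzero and have opposite signs. Their types are therefore opposed on $A$.

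Finally, let $\cZ=\{0,1\}^L$. Every pair of instruments crosses, and $V_J$ is spanned by $z_1$ and $z_2$, so Case 1 applies. The condition $v'\gamma\ne0$ of Lemma~\ref{lem:opposed} reads $\gamma_1/m_1\ne\gamma_2/m_2$. Since $\E[D\mid Z_\ell=1]=\E D+\gamma_\ell/m_\ell$, it holds for some pair under the stated hypothesis. \qed

\subsection{Proof of Proposition~\ref{prop:cue}}

Take $w$ from (F2), normalized to sum to one. Give the type $z_\ell$ share $\epsilon w_\ell$ and effect $\tau_\ell>0$, with the $\tau_\ell$ not all equal. Give each constant type share $(1-\epsilon)/2$ and effect one. Let
\[
Y(0)=\xi+(\kappa-1)\ind\{T\equiv1\},
\]
where $\xi\sim N(0,\rho^2)$ is independent of $T$. Let $Y(1)$ equal $Y(0)$ plus the effect of the type.

With $u_\ell=w_\ell\tau_\ell$, we have $\gamma=\epsilon\Sigma w>0$ and $\delta=\epsilon\Sigma u$. As $\epsilon\downarrow0$, $s_b(z)\to\rho^2+(b-\kappa)^2/4$ in every cell, uniformly on $\cB$. The CUE criterion divided by $\epsilon^2$ therefore converges uniformly to a positive multiple of $Q_1/Q_2$, where
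\[
Q_1(b)=\frac{(u-bw)'\Sigma(u-bw)}{w'\Sigma w},\qquad Q_2(b)=(b-\kappa)^2+4\rho^2 .
\]
The monic quadratic $Q_1$ is strictly positive, since $u$ is not proportional to $w$. By the choice of $\kappa$ and $\rho>0$, we can make $Q_2$ any strictly positive monic quadratic.

Fix a negative $b_*\in\cB$. For $\lambda<1$ close to one, $Q_2=\{Q_1-(1-\lambda)(b-b_*)^2\}/\lambda$ is such a quadratic. Then
\[
Q_1/Q_2=\lambda+(1-\lambda)(b-b_*)^2/Q_2
\]
has its unique minimum at $b_*$. Hence CUE is negative for small $\epsilon$. \qed

\subsection{Proof of Proposition~\ref{prop:cov}}

The weight of $(x,t)$ is a positive multiple of $\theta_{x,t}c_{x,t}'\Omega^{-1}\gamma$. The proofs of Lemmas~\ref{lem:cb} and~\ref{lem:real} apply unchanged with cells $(x,z)$, masses $\pi_x\mu^x_z$, and vectors $\tz=z-m^x$. We use two matrix facts \citep[Chapters 5 and 6]{BP94}. First, a positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Second, a nonnegative matrix with a nonnegative inverse is the product of a permutation matrix and a positive diagonal matrix.

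\emph{Sufficiency.} Write $\Sigma_x=\lambda_x\Sigma_*$ with $\lambda_x>0$. In stratum $x$, let $z^-<z^+$ be the adjacent cells with $z^+-z^-=e_\ell$, and let
\[
a_\ell(z)=\frac{\ind\{z=z^+\}}{\mu^x_{z^+}}-\frac{\ind\{z=z^-\}}{\mu^x_{z^-}} .
\]
This function has conditional mean zero and conditional covariance $e_\ell$ with $Z$. Every mean-zero function is linear in $\tz$ in a nested design, so $a_\ell=e_\ell'\Sigma_x^{-1}\tz$. For $k\ne\ell$, the functions $a_k$ and $a_\ell$ overlap in at most one cell, where they have opposite signs. Hence
\[
\Sigma_*^{-1}\Omega\Sigma_*^{-1}=\sum_x\pi_x\lambda_x^2\,\E[s\,aa'\mid X=x]
\]
has nonpositive off-diagonal entries for every positive $s$. By the first fact, $\Sigma_*\Omega^{-1}\Sigma_*\ge0$ entrywise. The nonconstant types are the coordinates, so each nonzero $c_{x,t}$ equals $\lambda_x\Sigma_*e_\ell$ for some $\ell$. The vector $\gamma$ is a nonnegative combination of these vectors. All weights are therefore nonnegative.

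\emph{Necessity.} By Lemma~\ref{lem:real}, it suffices to produce a negative weight at a profile of the form~\eqref{eq:profile} in each stratum. By (F2) and the proof of (F3), each stratum admits positive type shares whose first-stage vector is positive and arbitrarily small.

Suppose that some $\mu^x$ is not nested. Use the shares and profile of Lemma~\ref{lem:key} in that stratum. In the other strata, take $s=\epsilon$ and first-stage vectors of order $\epsilon$. As $\epsilon\downarrow0$, $\Omega^{-1}\gamma$ converges to its value for stratum $x$ alone. The negative weight found in the proof of Proposition~\ref{prop:main} therefore persists.

Now suppose that all strata are nested and that no negative weight can be produced. Fix $x$ and $\ell$, and put $v=\Sigma_x^{-1}e_\ell$. Choose positive shares satisfying Assumption~\ref{ass:rel} with $v'\gamma\ne0$. This is possible because the attainable vectors $\gamma$ form a nonempty open set. Let $s=1+K$ on the cells of stratum $x$ other than $z^-$ and $z^+$, and let $s=1$ everywhere else. The cells with $s=1+K$ form an admissible set in stratum $x$, and $a_\ell=v'\tz$ spans the mean-zero functions that vanish on it.

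As in~\eqref{eq:limit}, $\Omega^{-1}$ converges to a positive multiple of $vv'$ as $K\to\infty$. The type $(x,z_\ell)$ has $c'v=1$, and the type $(y,z_k)$ has $c'v=[\Sigma_y\Sigma_x^{-1}]_{k\ell}$. If the latter number were negative, one of these two types would have negative weight for large $K$. Hence $\Sigma_y\Sigma_x^{-1}\ge0$ entrywise for all strata $x$ and $y$.

The matrix $\Lambda=\Sigma_y\Sigma_x^{-1}$ and its inverse are thus nonnegative. By the second fact, $\Lambda$ is a permutation matrix times a positive diagonal matrix. Its eigenvalues are positive, because it is similar to a positive definite matrix. A cycle of length two or more would give an eigenvalue that is not a positive real number, so $\Lambda$ is diagonal. Finally, $\Lambda\Sigma_x$ is symmetric and all entries of $\Sigma_x$ are positive. The diagonal entries of $\Lambda$ are therefore equal. \qed

\subsection{Proof of Proposition~\ref{prop:bound}}

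\emph{Step 1: the latent projection of $\phi$.} Put
\[
\bar\phi=\E[\phi\mid T,Y(0),Y(1)],\qquad \xi_t=\ind\{T=t\}\{Y(1)-Y(0)-\beta_0\}/\theta_t .
\]
Along the path in~\eqref{eq:if}, $\LATE_t(P_\epsilon)=\beta_0+\epsilon\E[a\xi_t]+o(\epsilon)$. Since $\beta$ is LATE, we have $\beta(P_0)=\beta_0$ and $\beta(P_\epsilon)\le\max_t\LATE_t(P_\epsilon)$. Letting $\epsilon\downarrow0$ gives
\[
\E[a\bar\phi]\le\max_t\E[a\xi_t].
\]
By density this holds for every square-integrable mean-zero $a$. Let $\xi$ be the $L^2$ projection of $\bar\phi$ on the convex hull of the $\xi_t$, and take $a=\bar\phi-\xi$. The projection inequality gives $\E[a\xi_t]\le\E[a\xi]$ for all $t$. Hence $\E[a\bar\phi]\le\E[a\xi]$, which means that $\E a^2\le0$. So $\bar\phi=\sum_t\theta_t\kappa_t\xi_t$ for some $\kappa_t\ge0$ with $\sum_t\theta_t\kappa_t=1$.

\emph{Step 2: the form of $\phi$.} By independence and richness, for every $t$ and Lebesgue-almost every $(y_0,y_1)$,
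\begin{equation}\label{eq:sep}
\sum_z\mu_zt(z)\,\phi(y_1,1,z)+\sum_z\mu_z\{1-t(z)\}\,\phi(y_0,0,z)=\kappa_t(y_1-y_0-\beta_0).
\end{equation}
By Fubini's theorem, the first sum is almost everywhere affine in $y_1$ and the second is almost everywhere affine in $y_0$. By (F1), it follows that $\phi(y,d,z)=h_d(z)y+k_d(z)$ for almost every $y$.

Matching slopes in~\eqref{eq:sep} gives $\E[h_1t]=\kappa_t$ and $\E[h_0(1-t)]=-\kappa_t$. The type $t\equiv0$ gives $\E h_0=0$. Then $\E[h_0t]=\kappa_t=\E[h_1t]$ for all $t$, so $h_0=h_1=:h$ by (F1). Moreover $h\in\cC$ and $\E[hp]=\sum_t\theta_t\kappa_t=1$.

Matching intercepts gives $\E[k_1t]+\E[k_0(1-t)]=-\beta_0\E[ht]$. The type $t\equiv0$ gives $\E k_0=0$, and then (F1) gives $k_1=k_0-\beta_0h$. Therefore
\[
\phi=h(Z)(Y-\beta_0D)+k_0(Z)=h(Z)U+k(Z)
\]
for some $k$. Since $\E[U\mid Z]=0$, we obtain $\Var\phi\ge\E[s^*h^2]$.

\emph{Step 3: duality.} For any positive $s$, the function $f_s$ is a projection on the convex cone of nonincreasing functions. It is characterized within that cone by the conditions $\E[h_sf_s]=0$ and $\E[h_sf]\le0$ for all nonincreasing $f$. Every nonincreasing $f$ is a constant minus a nonnegative combination of types. The second condition is therefore equivalent to $h_s\in\cC$. Thus
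\begin{equation}\label{eq:kkt}
h_s\in\cC,\qquad\E[h_sf_s]=0,\qquad\E[h_sp]=\E[sh_s^2]=I[s].
\end{equation}
Take $s=s^*$. Since $h\in\cC$, we have $\E[hf_s]\le0$. Hence
\[
1=\E[hp]=\E[s\,h\,h_s]+\E[hf_s]\le\bigl(\E[sh^2]\,I[s]\bigr)^{1/2},
\]
which gives the bound. \qed

\subsection{Proof of Proposition~\ref{prop:attain}}

\emph{Part (a).} Under PRD, a nonincreasing $p$ would have $\gamma\le0$. Hence $I[s]>0$. By~\eqref{eq:kkt} and Assumption~\ref{ass:valid}, the estimand equals
\[
\sum_t\frac{\theta_t\E[h_st]}{I[s]}\,\LATE_t .
\]
These weights are nonnegative, sum to one, and vanish for constant types. The function $f_s$ minimizes a strictly convex quadratic over a fixed closed convex cone, so it is continuous in $(\mu,p,s)$. The estimand is therefore a continuous function of finitely many cell probabilities and cell moments of order at most two. The law of large numbers gives consistency.

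\emph{Part (b).} At a homogeneous law $\beta^I=\beta_0$, so the population instrument is $h=h_{s^*}$. The estimated instrument $\hat h$ converges to $h$ in probability and has sample mean zero. Hence
\[
\sqrt n(\hat\beta-\beta_0)=\frac{\sum_z\hat h(z)\,n^{-1/2}\sum_i\ind\{Z_i=z\}U_i}{n^{-1}\sum_i\hat h(Z_i)D_i}.
\]
By the central limit theorem and~\eqref{eq:kkt}, the limit is centered normal with variance $\E[s^*h^2]/\E[hp]^2=V^*$.

Along a path in~\eqref{eq:if}, let $h_\epsilon$ be the instrument at $P_\epsilon$. The law of $Z$ is unchanged, $\E h_\epsilon=0$, and $h_\epsilon\to h$. The estimand minus $\beta_0$ equals $\epsilon\,\E[a\,h_\epsilon(Z)U]/\E_{P_\epsilon}[h_\epsilon(Z)D]$. So $h(Z)U/I[s^*]$ is an influence function, and its variance is $V^*$.

\emph{Part (c).} By~\eqref{eq:pair}, the function $(p-\bar p)/s$ lies in $\cC$. The constant $\bar p$ thus satisfies the conditions that characterize $f_s$. It follows that $h_s=\gamma'\Omega[s]^{-1}\tz$ and $I[s]=\E[h_sp]=\gamma'\Omega[s]^{-1}\gamma$. \qed

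\subsection{Proof of Corollary~\ref{cor:price}}

Every $\theta>0$ with $\gamma>0$, together with any $s\in\cS$, arises from a rich homogeneous law with $s^*=s$. To see this, take independent centered normal potential outcomes with the variances in~\eqref{eq:profile}.

\emph{Part (a).} In a nested design, isotonic IV has the required property by Proposition~\ref{prop:attain}. In a non-nested design, take the law built from the objects in Lemma~\ref{lem:key}. As in the proof of Proposition~\ref{prop:main}, $g=\gamma'\Omega[s]^{-1}\tz$. Hence
\[
1/V^{\mathrm{GMM}}=\E[gp]=\E[g(p-c)]=\E[(p-c)^2/s].
\]
The constant $c$ is feasible in~\eqref{eq:iso}. It is not the minimizer, because $(p-c)/s=g\notin\cC$ while $h_s\in\cC$. Thus $I[s]<1/V^{\mathrm{GMM}}$. By Proposition~\ref{prop:bound}, every influence function of a LATE estimand has variance greater than $V^{\mathrm{GMM}}$ at this law.

\emph{Part (b).} If $z$ is a maximal cell, its indicator is a type with $c_t=\mu_z\tz$. PRD forces $\tz\ge0$, so $z$ is the cell $\bar z=(1,\dots,1)$. Symmetrically, $0\in\cZ$. There is a third cell $y$, since $|\cZ|\ge L+1$. Fix $\theta>0$ with $\gamma>0$, and let $s^*=1+M\ind\{z=\bar z\}\in\cS$.

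We have $p(y)>p(0)$, whereas every feasible $f$ in~\eqref{eq:iso} has $f(y)\le f(0)$. The cells $0$ and $y$ alone therefore bound $I[s^*]$ away from zero, uniformly in $M$. So $V^*$ remains bounded as $M\to\infty$.

All Wald estimands equal $\beta_0$ at this law, and the RT weights sum to one. An RT estimator with limiting weights $\omega$ is therefore asymptotically linear, with influence function $U\sum_\ell\omega_\ell(Z_\ell-m_\ell)/\gamma_\ell$. The cell $\bar z$ contributes at least
\[
\mu_{\bar z}\,(1+M)\,\min_\ell\{(1-m_\ell)/\gamma_\ell\}^2
\]
to its variance. This lower bound does not depend on $\omega$ and tends to infinity with $M$. \qed

\end{document}
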